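# Second-Order Sparse Recovery Is Globally Superlinear and Finishes in About $\sqrt k$ Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Iterative Optimal Brain Surgeon (I-OBS) of Wu et al. (2024) converges quadratically, but the guarantee is local and needs an invertible Hessian, which excludes compressed sensing. We determine what curvature gives globally when a $k$-sparse vector in $\mathbb R^d$ is recovered from $n$ linear measurements. For Gaussian measurements, a variant of I-OBS started at zero has relative error at most $(Ck\log d/(nT))^{T/2}$ after $T$ gradient evaluations, simultaneously for all signals. Earlier uniform rates were linear. A second variant recovers the signal exactly in $O(\sqrt{k\log d})$ passes over any restricted isometry, where earlier bounds independent of the signal were $O(k)$. For $d$ polynomially larger than $k$, both results are optimal up to the $\log d$ factors among methods with sparse iterates, even with unlimited computation. First-order methods, by contrast, converge at best linearly and need $\Omega(k)$ passes.

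## 1 Introduction

Accurate pruning methods for neural networks use the Hessian of the loss twice: to choose a mask, and to refit the weights on that mask. Wu et al. (2024) asked whether this use of curvature also accelerates sparse recovery. For strongly convex losses, they proved that their method, I-OBS, converges quadratically near a sparse minimizer. They left global rates open.

The central case of sparse recovery lies outside their theorem. One observes $y=A\theta^*$, where $A\in\mathbb R^{n\times d}$, $n\ll d$, and $\theta^*$ has at most $k$ nonzero entries. The Hessian $A^\top A$ is singular, and the difficulty is to find the support, which a local analysis does not address.

The expensive operation here is a **pass**, meaning a product $A^\top u$ with one vector $u$. A pass touches all $d$ columns, and a gradient at a sparse point costs one pass. To our knowledge, the best global guarantees for Newton-type methods that hold for all signals are a linear rate, which Iterative Hard Thresholding (IHT) already has, and exact recovery in $O(k)$ passes. We ask how fast such methods can really be.

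**Contributions.** We answer this question for sparse least squares, up to logarithmic factors. Throughout, $c$ and $C$ denote positive absolute constants.

- **A global superlinear rate** (Theorem 1). I-OBS with a growing mask gains a factor $T^{-T/2}$ over the linear rate. The result allows correlated Gaussian designs and arbitrary noise, and needs no lower bound on the nonzero entries.
- **Exact recovery in $O(\sqrt{k\log d})$ passes** (Theorem 2). This holds for every matrix with bounded restricted condition number, whatever the dynamic range of the signal.
- **Matching lower bounds** (Theorem 3), and a separation from first-order methods (Proposition 4).

For standard Gaussian measurements, in the ranges stated in the theorems, the results are as follows.

| | Relative error after $T$ passes | Passes for exact recovery |
|---|---|---|
| First order, lower bound | $(ck/n)^{T/2}$ | $\Omega(k)$ |
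| Second order, earlier upper bounds | linear rate | $O(k)$ |
| Second order, new upper bounds | $(Ck\log d/(nT))^{T/2}$ | $O(\sqrt{k\log d})$ |
| Second order, lower bound | $(ck/(nT))^{T/2}$ | $\Omega(\sqrt k)$ |

## 2 Related Work

**Model compression.** The Optimal Brain Surgeon (Hassibi and Stork, 1992) underlies pruners such as WoodFisher (Singh and Alistarh, 2020) and SparseGPT (Frantar and Alistarh, 2023). Wu et al. (2024) turned it into an iterative method and connected it to IHT.

**Sparse recovery.** IHT (Blumensath and Davies, 2009), CoSaMP (Needell and Tropp, 2009) and Hard Thresholding Pursuit (Foucart, 2011) converge linearly under restricted isometry. Oymak et al. (2018) quantify the linear rate of projected gradient descent on random designs.

Exact recovery in $O(k)$ iterations is known for Orthogonal Matching Pursuit (Zhang, 2011), its block versions (Xu, 2012; Wang et al., 2016), and Hard Thresholding Pursuit (Bouchot et al., 2016). Better counts are known when the nonzero entries have comparable sizes. The quadratic rates of Zhou et al. (2021), and of X. Wu et al. (2026) for spectrally sparse signals, take effect in a neighborhood of the solution.

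**Further comparison.** For uncorrelated designs, Algorithm 1 is essentially Stagewise Orthogonal Matching Pursuit (Donoho et al., 2012), and the new part is its rate. Preconditioning by a known covariance is also used to debias the Lasso (Javanmard and Montanari, 2018).

Rates of the form $t^{-t/2}$, obtained from a summability bound and the AM–GM inequality, appear in local quasi-Newton theory (Rodomanov and Nesterov, 2022). Our summability has a different source, the decomposition of Bartlett (1933).

Theorem 2 combines a counting idea of Zhang (2011) with the device of verifying the proposals of a sketch exactly, used for example by van den Brand et al. (2020). The lower bounds use Gaussian conditioning as in Simchowitz et al. (2018) and Braverman et al. (2020). Proposition 4 is a short argument of their type, included for comparison. Celentano et al. (2020) give asymptotic lower bounds for first-order methods.

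## 3 Derivation and convergence of the methods

### 3.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|x\|_\Sigma^2=x^\top\Sigma x$. For $S\subseteq[d]$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The matrix $P_S^\perp$ projects orthogonally onto the complement of the span of the columns of $A$ indexed by $S$.

### 3.2 Problem Setup and Assumptions

The loss is $f(\theta)=\frac12\|A\theta-y\|^2$.

**Assumption 1 (Sparse signal).** We have $y=A\theta^*+\zeta$, where $S^*=\operatorname{supp}\theta^*$ has at most $k$ elements.

**Assumption 2 (Gaussian design).** The rows of $A$ are independent $N(0,\Sigma/n)$ vectors, where $\Sigma$ is known and $I\preceq\Sigma\preceq\kappa I$.

A **$(T,q)$-method** receives $y$, makes at most $T$ passes, and reads at most $q$ columns of $A$. It may interleave these operations adaptively, use randomness, and do unlimited computation.

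Reading the columns in a mask gives the Hessian block on that mask. Hence $T$ iterations of any of the thresholding or pursuit algorithms for least squares listed above form a $(T,O(kT))$-method.

### 3.3 I-OBS with a Growing Mask

I-OBS forms the dense Newton point $\theta-(\nabla^2f)^{-1}\nabla f(\theta)$. Its practical option selects the large entries of this point, and its theoretical option minimizes the quadratic model exactly on the selected mask.

We combine these two steps, with two changes. The selection uses $\Sigma=\mathbb E\nabla^2f$ in place of the singular Hessian, and selected coordinates stay in the mask.

> **Algorithm 1 (Growing I-OBS).** Input: a threshold $\tau$. Set $S_0=\emptyset$ and $\theta_0=0$. For $t=0,1,\dots$:
> 1. Compute $r_t=y-A\theta_t$ and $\theta_t^+=\theta_t+\Sigma^{-1}A^\top r_t$.
> 2. Set $J_t=\{i\notin S_t:|\theta_t^+[i]|>\tau\|r_t\|\}$ and $S_{t+1}=S_t\cup J_t$.
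> 3. If $|S_{t+1}|>3k$, stop, and let all later iterates equal $\theta_t$.
> 4. Let $\theta_{t+1}$ minimize $f$ over vectors supported on $S_{t+1}$.

Step 4 is a single Newton step on the mask. The first $T$ iterations form a $(T,3k)$-method.

### 3.4 Global superlinear convergence

**Theorem 1.** *There are absolute constants $c,C,C_1$ with the following property. Let Assumptions 1 and 2 hold, let $T\ge1$, put $\Lambda=\log(edT/k)$, and suppose*
$$k\Lambda/n\le\delta^2\le c/\kappa .$$
*With probability at least $1-2e^{-k\Lambda}$ over $A$, Algorithm 1 with $\tau=C_1\delta/\sqrt k$ satisfies*
$$\|\theta_t-\theta^*\|_\Sigma\le\Big(\frac{C\kappa\delta^2}{t}\Big)^{t/2}\|\theta^*\|_\Sigma+\frac{C}{\delta}\|\zeta\|$$
*simultaneously for all $k$-sparse $\theta^*$, all $\zeta$, and all $1\le t\le T$.*

*Proof sketch.* After the refit, the selection step sees a Schur complement of the Hessian. An iteration can contract poorly for two reasons. Either many true coordinates lie just below the threshold, or the Schur complement is distorted on the coordinates about to be selected.

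Both causes have a bounded total over the whole run. There are only $k$ true coordinates. Successive Schur blocks of a Gaussian Gram matrix are independent, so their squared distortions sum to $O(\delta^2)$, uniformly over all sequences of masks. The squared contraction factors therefore sum to $O(\kappa\delta^2)$, and AM–GM gives the rate. The full proof is in Appendix A.1. ∎

**Discussion and Implications.** Without noise, relative error $\epsilon$ takes $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations. The choice $T=k$, for which $\Lambda=\log(ed)$, covers the entire run, because the proof shows that each iteration finds a new true coordinate.

Restricted isometry alone cannot give this rate. Let $A^\top A$ have unit diagonal, entries $a\in(0,\frac12)$ next to the diagonal in its leading $k\times k$ block, and zeros elsewhere. Its isometry constant is at most $2a$. Take $\theta^*=(A^\top A)^{-1}e_1$.

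The gradient at any point supported on $[t]$ is then supported on $[t+1]$. A rule that selects only nonzero gradient entries thus has $S_t\subseteq[t]$. Back substitution gives $|\theta^*[t+1]|\ge a^t|\theta^*[1]|$ for $t<k$, so its convergence is only linear.

### 3.5 A Sketched Variant: Exact Recovery

Algorithm 1 may spend a whole pass to find one coordinate. The next method avoids this. When a few gradient entries dominate, a small sketch can locate them. When none dominate, a pass can be charged to many true coordinates.

For a residual $r$ and $g=A^\top r$, let $J(s)$ consist of the $s$ indices with largest $|g[i]|$ among those satisfying
$$|g[i]|>\|r\|/(4\sqrt s).$$
If there are fewer than $s$ such indices, take them all. Ties are broken by index.

> **Algorithm 2 (Sketched I-OBS).** Set $b=\sqrt{k/\log d}$ and $\ell=\lceil C\kappa b\log d\rceil$. Draw $\Omega\in\mathbb R^{\ell\times n}$ with independent $N(0,1/\ell)$ entries, and compute $\Omega A$ in $\ell$ passes. Start with $S=\emptyset$ and $\theta=0$. While $r=y-A\theta\ne0$:
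> 1. For $s=1,2,4,\dots$, compute $J(s)$ as follows, until $\|g_{J(s)}\|\ge\|r\|/4$.
>    - If $s\le b$, form $\hat g=(\Omega A)^\top\Omega r$. Read the columns with $|\hat g[i]|>3\|r\|/(16\sqrt s)$, compute their entries of $g$ exactly, and select $J(s)$ among them.
>    - If $s>b$, use all of $g$, computed by one pass in this iteration.
> 2. Add $J(s)$ to $S$, and let $\theta$ minimize $f$ over vectors supported on $S$.

**Theorem 2.** *Let $p=\lceil16\kappa\log(4\kappa)\rceil$, and let $A$ be any matrix satisfying*
$$\|x\|^2\le\|Ax\|^2\le\kappa\|x\|^2\quad\text{for all $8pk$-sparse }x .$$
*For each $k$-sparse $\theta^*$, with probability at least $1-1/d$ over $\Omega$, Algorithm 2 on input $y=A\theta^*$ returns $\theta^*$ exactly. It uses $O(p\sqrt{k\log d})$ passes and reads $O(\kappa pk)$ columns.*

The proof is in Appendix A.2. After rescaling, a standard Gaussian matrix with $n\ge Ck\log(ed/k)$ satisfies the hypothesis with constant $\kappa$, with high probability.

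## 4 Lower Bounds

In this section $A$ has independent $N(0,1/n)$ entries, $\zeta=0$, and $n\ge k\ge C$. The signal is drawn independently of $A$. Probabilities are over $A$, the signal and the method.

### 4.1 Second-Order Methods

**Theorem 3.** *Let $1\le T\le c\sqrt k$, $q\ge k$ and $d\ge qk^4$. There is a distribution on nonzero $k$-sparse signals for which the output $\hat\theta$ of every $(T,q)$-method satisfies, with probability at least $9/10$,*
$$\|\hat\theta-\theta^*\|\ge\Big(\frac{ck}{nT}\Big)^{T/2}\|\theta^*\| .$$
*In particular, exact recovery requires $\Omega(\sqrt k)$ passes.*

*Proof sketch.* The signal has $T+1$ layers of $m\approx k/T$ coordinates. Each layer is smaller than the previous one by a factor of order $\sqrt{m/n}$. While the columns of one layer are unread, they act as noise that hides the next layer.

A pass also gives one exact linear equation in the hidden coordinates. As long as $T\ll m$, the continuous amplitudes absorb these equations without revealing their positions. This is the origin of the threshold $\sqrt k$. The full proof is in Appendix A.3. ∎

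For example, let $q=3k$, $3k^5\le d\le k^{O(1)}$, $n\ge Ck\log d$, and $T=\lfloor k^a\rfloor$ for a fixed $0<a<1/2$. Theorems 1 and 3 then determine the optimal relative error $\epsilon_T$, including the constant in its exponent:
$$\log(1/\epsilon_T)=\big(\tfrac12+o(1)\big)\,T\log(nT/k).$$

### 4.2 First-Order Methods

A **first-order method** with budget $T$ receives $y$ and adaptively makes at most $T$ products $Ax$ and $T$ products $A^\top u$. It has no other access to $A$. This covers any $T$ evaluations of $f$ and $\nabla f$.

**Proposition 4.** *Let $1\le T\le k/5$, and let $\theta^*$ be uniform on the unit sphere of the first $k$ coordinates. Every first-order method with budget $T$ has error at least $\frac12(k/(144n))^{T/2}$ with probability at least $9/10$.*

The proof is in Appendix A.4. Thus access to $O(k)$ columns, and hence to the Hessian on the mask, lowers the number of passes for exact recovery from order $k$ to order $\sqrt k$, up to a factor $\sqrt{\log d}$.

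## 5 Limitations and Future Work

Our results concern least squares. Extending Theorem 1 to nonlinear losses, or to an unknown covariance, remains open.

We count passes separately from work on the mask. Algorithm 2 may still perform order $k$ refits, at a total cost of $O(nk^2)$ for constant $\kappa$. This is at most the order of one dense pass when $d\ge k^2$.

Theorem 3 assumes $d\ge qk^4$. It does not cover methods that form the whole Hessian, or that combine column reads with products $Ax$ for dense $x$. The logarithmic gaps between the upper and lower bounds also remain. We report no experiments, and the constants are not optimized.

## A Deferred Proofs

### A.1 Proof of Theorem 1

For $S\subseteq[d]$, define
$$M_S=\Sigma^{-1}A^\top P_S^\perp A,\qquad \gamma_S=1-\frac{|S|}{n},\qquad \|x\|_{\Sigma|S}=\min_{\operatorname{supp}x'\subseteq S}\|x+x'\|_\Sigma .$$
For $U$ disjoint from $S$, let $\eta(S,U)$ be the least nonnegative number such that
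$$\|(M_Sx)_U-\gamma_Sx\|\le\eta(S,U)\,\|x\|_{\Sigma|S}\quad\text{whenever }\operatorname{supp}x\subseteq U .$$
Since $k/n\le c$, we have $\gamma_S\ge\frac12$ for $|S|\le4k$.

**Lemma 5 (Total distortion).** *There is an absolute constant $C_0$ such that the following hold with probability at least $1-2e^{-k\Lambda}$.*

*(a) For every $4k$-sparse $x$, we have $\frac12\|x\|_\Sigma\le\|Ax\|\le2\|x\|_\Sigma$ and $\|A\Sigma^{-1}x\|\le2\|x\|$.*

*(b) For all disjoint, possibly empty, sets $U_1,\dots,U_{4T}$ of total size at most $4k$,*
$$\sum_j\eta(U_1\cup\dots\cup U_{j-1},\,U_j)^2\le C_0^2\delta^2 .$$

*Proof.* Part (a) follows from Lemma 6(i) and a union bound over supports, since $n\ge k\Lambda/c$.

For (b), fix a sequence and order the coordinates so that $U_1,U_2,\dots$ come first, in that order. Write $\Sigma=F^\top F$ with $F$ upper triangular. Then $A=GF/\sqrt n$ for a standard Gaussian matrix $G$.

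Fix $j$, and put $U=U_j$, $S=U_1\cup\dots\cup U_{j-1}$ and $\eta_j=\eta(S,U)$. With $G_U$ the columns of $G$ in $U$, set
$$Z_j=\tfrac1nG^\top P_S^\perp G_U .$$
For $x\in\mathbb R^U$, triangularity gives
$$M_Sx=F^{-1}Z_jF_{UU}x,\qquad \|x\|_{\Sigma|S}=\|F_{UU}x\|,\qquad (F^{-1})_{UU}=F_{UU}^{-1}.$$
The mean of $Z_j$ is $\gamma_SI$ on the rows in $U$ and zero on the other rows. Hence
$$\eta_j=\|(F^{-1})_{U,\cdot}\,(Z_j-\mathbb EZ_j)\| .$$

*Independence.* Apply Gram–Schmidt to the columns of $G$ in $\bigcup_jU_j$, obtaining a matrix $Q$ with orthonormal columns. Put $B=Q^\top G$. Exposing the columns of $G$ one at a time shows that $B$ is upper trapezoidal with independent entries. This is Bartlett's decomposition. Since $Z_j=B_{U,\cdot}^\top B_{UU}/n$ depends only on the rows of $B$ in $U_j$, the $\eta_j$ are independent.

*Tails.* Take unit vectors $a,b\in\mathbb R^U$. The vector $a'=((F^{-1})_{U,\cdot})^\top a$ has norm at most one and vanishes on $S$. The pair $(Ga',G_Ub)$ is therefore independent of $P_S^\perp$. It follows that $a'^\top(Z_j-\mathbb EZ_j)b$ is distributed as $1/n$ times a sum of $n-|S|$ independent centered products of Gaussians with variances at most one.

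Put $X_j=n\min(\eta_j^2,1)$. Lemma 6(ii) and (iii) give, for an absolute constant $c'>0$,
$$\Pr(X_j>s)\le2\cdot81^{|U_j|}e^{-2c's}.$$
Thus $\mathbb Ee^{c'X_j}\le C^{|U_j|}$, and by independence
$$\Pr\Big(\sum_jX_j>s\Big)\le C^{4k}e^{-c's}.$$

*Union bound.* A sequence is determined by a subset of $[d]\times[4T]$ of size at most $4k$. There are at most $e^{4k\Lambda}$ such subsets. Take $s=C_0^2k\Lambda$ with $C_0$ large. Except with probability $e^{-k\Lambda}$, every sequence satisfies $\sum_j\min(\eta_j^2,1)\le C_0^2\delta^2$. This is less than one when $c$ is small, so the minimum can be dropped. ∎

The rest of the proof is deterministic, on the event of Lemma 5. We choose $C_1$ large in terms of $C_0$, and then $c$ small. For now, ignore the stopping rule. Define
$$x_t=\theta^*_{[d]\setminus S_t},\qquad E_t=\|x_t\|,\qquad R_t=\|x_t\|_{\Sigma|S_t},$$
$$N_t=|S_t\setminus S^*|,\qquad m_t=|J_t\cap S^*|,\qquad \nu=\|\zeta\| .$$
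The number $R_t$ is the $\Sigma$-distance from $\theta^*$ to the vectors supported on $S_t$. It is nonincreasing, and $R_t\le\sqrt\kappa E_t$. Also $\sum_tm_t\le k$.

Call $t$ *active* if $R_t>\nu/\delta$. We have $r_t=P_{S_t}^\perp(Ax_t+\zeta)$. So for active $t$ with $N_t\le3k$, Lemma 5(a) gives
$$R_t/4\le\|r_t\|\le3R_t .$$
Outside $S_t$, write $\theta_t^+=\gamma_{S_t}x_t+\xi_t$, where
$$\xi_t=(M_{S_t}-\gamma_{S_t}I)x_t+\Sigma^{-1}A^\top P_{S_t}^\perp\zeta .$$
By Lemma 5(a), the last term has norm at most $2\nu$ on any $4k$ coordinates. By Lemma 5(b), $\eta(S,U)\le C_0\delta$ whenever $|S\cup U|\le4k$.

**Step 1: a coarse bound for one iteration.** Let $t$ be active, with $N_t\le2k$. We claim that
$$N_{t+1}\le N_t+k,\qquad E_{t+1}\le E_t/2,\qquad R_{t+1}\le R_t/2. \tag{1}$$

Let $U$ consist of $S^*\setminus S_t$ and at most $k$ further indices outside $S_t$. Then $|S_t\cup U|\le4k$, so
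$$\|(\xi_t)_U\|\le(C_0+2)\delta R_t\le C_1\delta R_t/4 .$$
Each $i\in J_t\setminus S^*$ has $|\xi_t[i]|>\tau R_t/4$. Any $k$ such indices would violate this bound, which proves the first claim.

The true coordinates left unselected have $|\theta_t^+[i]|\le3\tau R_t$. Hence
$$\tfrac12E_{t+1}\le3\sqrt k\,\tau R_t+C_1\delta R_t/4\le4C_1\delta R_t .$$
For small $c$ this gives $E_{t+1}\le R_t/(2\sqrt\kappa)$, and the other two claims follow.

**Step 2: a fine bound for one iteration.** Let $t+1$ be active, with $N_t\le k$. Applying (1) twice gives $N_{t+2}\le3k$ and $E_{t+2}\le E_{t+1}/2$. Put
$$U=J_t\cup J_{t+1},\qquad \eta_t=\eta(S_t,U),\qquad \alpha_t=\eta_t+\frac{2\nu}{R_t},\qquad \varepsilon_0=C_0\delta\sqrt\kappa\le\tfrac18 .$$

Split $x_t=(x_t)_U+x_{t+2}$. For the first part, use $\eta_t$ and the bound $\|(x_t)_U\|_{\Sigma|S_t}\le R_t+\sqrt\kappa E_{t+2}$. For the second, use $\eta(S_t,U\cup\operatorname{supp}x_{t+2})\le C_0\delta$. Since also $\eta_t\le C_0\delta$,
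$$\|(\xi_t)_U\|\le\eta_tR_t+2\varepsilon_0E_{t+2}+2\nu\le\alpha_tR_t+\varepsilon_0E_{t+1}. \tag{2}$$

The $m_{t+1}$ coordinates in $J_{t+1}\cap S^*$ were below the threshold at time $t$. The restriction of $\theta^*$ to them has norm at least $E_{t+1}-E_{t+2}\ge E_{t+1}/2$. Therefore
$$\tfrac14E_{t+1}\le3\tau\sqrt{m_{t+1}}\,R_t+\alpha_tR_t+\varepsilon_0E_{t+1},$$
which gives
$$E_{t+1}\le\big(24\tau\sqrt{m_{t+1}}+8\alpha_t\big)R_t. \tag{3}$$

Substituting (3) into (2) yields $\|(\xi_t)_U\|\le(2\alpha_t+24\varepsilon_0\tau\sqrt{m_{t+1}})R_t$. Each index in $J_t\setminus S^*$ contributes more than $(\tau R_t/4)^2$ to the square of the left side. Hence
$$N_{t+1}-N_t\le128\,\alpha_t^2/\tau^2+2(96\varepsilon_0)^2m_{t+1}. \tag{4}$$

**Step 3: summing over the run.** We show by induction that $N_t\le k$ for all active $t\le T$. This holds at $t=0$. Suppose that $t+1\le T$ is active and $N_t\le k$. Step 2 then applies at every time $s\le t$, and $|S_{t+2}|\le4k$.

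Apply Lemma 5(b) to the two sequences
$$(J_0\cup J_1,\ J_2\cup J_3,\ \dots)\qquad\text{and}\qquad(J_0,\ J_1\cup J_2,\ J_3\cup J_4,\ \dots),$$
keeping only the sets formed from $J_0,\dots,J_{t+1}$. This gives $\sum_{s\le t}\eta_s^2\le2C_0^2\delta^2$. By (1), $\sum_{s\le t}\nu^2/R_s^2\le\frac43\delta^2$. Thus
$$\sum_{s\le t}\alpha_s^2\le(4C_0^2+11)\delta^2. \tag{5}$$
Summing (4) now gives
$$N_{t+1}\le\Big(\frac{128(4C_0^2+11)}{C_1^2}+2(96\varepsilon_0)^2\Big)k\le k,$$
which completes the induction. By (1), $|S_{t+1}|\le3k$ at every active time $t\le T$. The stopping rule therefore never fires at such a time.

**Step 4: the rate.** If $t\le T$ is active, then (3) and (5) give
$$\sum_{s<t}\Big(\frac{R_{s+1}}{R_s}\Big)^2\le\kappa\sum_{s<t}\big(24\tau\sqrt{m_{s+1}}+8\alpha_s\big)^2\le C\kappa\delta^2 .$$
By AM–GM, $R_t\le(C\kappa\delta^2/t)^{t/2}\|\theta^*\|_\Sigma$.

If $t$ is inactive, or the algorithm has stopped, the mask in use has $R_t\le\nu/\delta$. In all cases this mask has at most $3k$ elements. Lemma 5(a) then gives
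$$\|\theta_t-\theta^*\|_\Sigma\le2(\|r_t\|+\nu)\le4R_t+4\nu .$$
This proves the theorem. ∎

### A.2 Proof of Theorem 2

First consider the *ideal run*, in which every $J(s)$ is computed from the true $g$. This run does not depend on $\Omega$. Let $s_t$ be the accepted value of $s$ in iteration $t$, let $x_t=\theta^*_{[d]\setminus S_t}$, and let $k_t=|\operatorname{supp}x_t|$.

**One iteration.** Suppose $|S_t|\le2pk$ and $r_t\ne0$. The hypothesis on $A$ gives
$$\|x_t\|\le\|r_t\|\le\sqrt\kappa\|x_t\| .$$
Let $\sigma_t$ be the least number of entries whose deletion from $x_t$ leaves norm at most $\|r_t\|/(2\sqrt\kappa)$. Then $1\le\sigma_t\le k_t$. Let $D$ be such a set of entries. Since $r_t$ is orthogonal to the columns in $S_t$,
$$\|r_t\|^2=\langle r_t,Ax_t\rangle\le\|g_D\|\,\|r_t\|+\tfrac12\|r_t\|^2 .$$
So $\|g_D\|\ge\|r_t\|/2$.

For $s\ge\sigma_t$, the entries of $g_D$ below the threshold defining $J(s)$ have total norm at most $\|r_t\|/4$. Hence $\|g_{J(s)}\|\ge\|r_t\|/4$, and $s_t<2\sigma_t$. The refit is at least as good as the step $g_{J(s_t)}/\kappa$, so
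$$\|r_{t+1}\|^2\le\Big(1-\frac1{16\kappa}\Big)\|r_t\|^2 .$$

**Counting.** Suppose these bounds hold through iteration $t$. For $j+p\le t$, the choice of $p$ gives
$$\|x_{j+p}\|\le\|r_{j+p}\|\le\|r_j\|/(2\sqrt\kappa).$$
The vector $x_{j+p}$ is $x_j$ with $k_j-k_{j+p}$ entries deleted. Therefore $\sigma_j\le k_j-k_{j+p}$.

Sum this within each residue class modulo $p$, bounding the last term of the class by $\sigma_j\le k_j$. We obtain $\sum_{j\le t}\sigma_j\le pk$, and so
$$|S_{t+1}|\le\sum_{j\le t}s_j\le2pk. \tag{6}$$
By induction, (6) holds throughout. Since $s_j\ge1$, the run ends with $r=0$. The hypothesis on $A$ then gives $\theta=\theta^*$.

**The sketch.** If $b<1$, the sketch is never consulted. Otherwise, note that each iteration enlarges the mask, so the ideal run has at most $d$ nonzero residuals. The columns of $A$ have norm at most $\sqrt\kappa$. By Lemma 6(ii) and a union bound, with probability at least $1-1/d$,
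$$|\hat g[i]-g[i]|\le\|r\|/(16\sqrt b)$$
for every $i$ and every residual $r$ of the ideal run.

On this event, for $s\le b$, the columns read include every $i$ with $|g[i]|>\|r\|/(4\sqrt s)$. By induction, the actual run coincides with the ideal run.

Every column read at level $s\le b$ has $|g[i]|>\|r\|/(8\sqrt s)$. Any $8pk$ entries of $g$ have squared norm at most $\kappa\|r\|^2$, and $\lceil64\kappa s\rceil\le8pk$ because $s<2k$. So at most $64\kappa s$ columns are read at level $s$.

By (6), the total number of columns read, including those in the mask, is $O(\kappa pk)$. Also by (6), at most $2pk/b$ iterations have $s_t>b$. The number of passes is thus at most $\ell+2pk/b=O(p\sqrt{k\log d})$. ∎

### A.3 Proof of Theorem 3

**The signal.** Set
$$m=\Big\lfloor\frac{k}{T+1}\Big\rfloor,\qquad \rho^2=\frac{m}{2^{15}n},\qquad \beta=\frac{m}{160n}.$$
For small $c$, we have $T\le m/10^4$ and $m\ge\sqrt k$. Draw $(T+1)m$ distinct indices uniformly, and arrange them in layers $0,\dots,T$ of $m$ slots each. Let $z_s$ be an independent uniform unit vector supported on layer $s$. Put
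$$\theta^*=\sum_{s=0}^T\rho^sz_s,\qquad w_s=Az_s .$$
Then $1\le\|\theta^*\|\le2$. The vectors $w_s$ are independent $N(0,I/n)$ vectors, independent of all the $z_s$.

**Reductions.** We may assume that the method is deterministic and makes exactly $T$ passes, with orthonormal vectors $u_1,\dots,u_T$. Immediately after pass $j$, we give it $z_{j-1}$ and the columns of layer $j-1$ for free. Layer $T$ is never revealed.

We also make the method finish by reading the columns at the $k$ largest entries of $\hat\theta$. It then reads at most $2q$ columns.

A *hit* is a request to read a column in an unrevealed layer. Suppose there is no hit. Then the best $k$-term approximation of $\hat\theta$ vanishes on layer $T$. That approximation is within $2\|\hat\theta-\theta^*\|$ of $\theta^*$, so $\|\hat\theta-\theta^*\|\ge\rho^T/2$. This implies the claimed bound. It remains to show that a hit has probability at most $1/10$.

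**Step 1: passes are nearly orthogonal to the deeper layers.** Halt the interaction at the first hit. We claim that, except with probability $Cke^{-cm}$,
$$\sum_{j\le s}\langle u_j,w_s\rangle^2\le\beta\quad\text{for all }s, \tag{7}$$
where the sum runs over the passes actually made.

Condition on all the $z_s$ and on $A(I-\sum_sz_sz_s^\top)$. These are independent of $(w_0,\dots,w_T)$. Everything the method has seen before pass $j$ is then determined by three kinds of data:

- the revealed vectors $w_0,\dots,w_{j-2}$;
- the sum $y_j=\sum_{l\ge j-1}\rho^{\,l-j+1}w_l$;
- the numbers $\langle u_i,w_l\rangle$ for $i<j$ and all $l$.

These are adaptively chosen linear observations of a Gaussian vector, and $u_j$ is orthogonal to the earlier $u_i$. Given these data, for $s\ge j$, the variable $\langle u_j,w_s\rangle$ is Gaussian with variance at most $1/n$ and mean
$$\frac{\rho^{\,s-j+1}\langle u_j,y_j\rangle}{\sum_{l=0}^{T-j+1}\rho^{2l}} .$$

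Except with probability $Cke^{-cn}$, all $\|w_l\|\le2$. Then $\|y_j\|\le4$, and for each $s$ the squared means sum to at most $32\rho^2$. The sum of the squared centered parts is stochastically dominated by $\chi_T^2/n$, which is at most $m/(640n)$ except with probability $Ce^{-cm}$. Since $64\rho^2+m/(320n)\le\beta$, this proves (7).

**Step 2: such passes do not locate a given slot.** Fix a layer $s$ and one of its slots. Call it the first slot, and let $i^*$ be its index. Condition on all other indices, on the vectors $z_l$ and the columns of all other layers, and on $w_s$. This fixes $y$.

Under the resulting law $\mathsf P$, the index $i^*$ is uniform on at least $d-k$ values. Columns outside the layers are independent Gaussian vectors. The columns of layer $s$ form the matrix
$$w_sz^\top+G(I-zz^\top),$$
where $z$ is uniform on the unit sphere of $\mathbb R^m$, and $G$ is an independent matrix with independent $N(0,1/n)$ entries.

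Let $\mathsf Q$ be the same law, except that $z$ is uniform on the equator $z[1]=0$. Under $\mathsf Q$, column $i^*$ is an ordinary Gaussian column. Until layer $s$ is revealed, the method's actions are therefore independent of $i^*$.

Stop the interaction when the method first requests a column of layer $s$, requests pass $s+1$, or terminates. The last request is not answered. Let $\mathcal E$ be the event that it stops by requesting column $i^*$. Then
$$\mathsf Q(\mathcal E)\le\frac{2q}{d-k}\le\frac{4q}{d}. \tag{8}$$

Let $t$ be the number of completed passes. Put $b=(\langle u_j,w_s\rangle)_{j\le t}$, and let $V\in\mathbb R^{t\times m}$ contain their answers restricted to layer $s$. If $t=0$, the stopped transcript has the same likelihood under both laws, so assume $t\ge1$.

Given $z$ and the past, row $j$ of $V$ is an $N(0,I/n)$ vector conditioned on having inner product $b[j]$ with $z$. The number $b[j]$ is determined by the past. The normalizing factor for this conditioning does not depend on $z$, since $\|z\|=1$. All other observations have the same conditional law under $\mathsf P$ and $\mathsf Q$.

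Integrating out $z$, the likelihood ratio of $i^*$ together with the stopped transcript is therefore
$$\frac{d\mathsf P}{d\mathsf Q}=\frac{\phi_m(b\mid V)}{\phi_{m-1}(b\mid V_-)} .$$
Here $\phi_m(\cdot\mid V)$ is the density of $Vz$ for fixed $V$, given in Lemma 6(iv), and $V_-$ is $V$ without its first column $v$. This is an instance of the Savage–Dickey ratio (Dickey, 1971).

By rotational invariance, the posterior of $z$ under $\mathsf P$ is uniform on $\{z:\|z\|=1,\ Vz=b\}$. Its mean is
$$\mu=V^\top(VV^\top)^{-1}b .$$
Put $h=v^\top(VV^\top)^{-1}v$. The Sherman–Morrison formula gives
$$b^\top(V_-V_-^\top)^{-1}b=\|\mu\|^2+\frac{\mu[1]^2}{1-h}.$$
Moreover $\det(V_-V_-^\top)\le\det(VV^\top)$, and the ratio of the Gamma factors in the two densities is at most $2$. Hence
$$\frac{d\mathsf P}{d\mathsf Q}\le2\left(1-\frac{\mu[1]^2}{(1-h)(1-\|\mu\|^2)}\right)^{-m/2} \tag{9}$$
whenever the expression in parentheses is positive.

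Let $\mathcal G$ be the event that
$$\|\mu\|^2\le\tfrac1{20},\qquad h\le\tfrac1{20},\qquad m\,\mu[1]^2\le3\log k .$$
For large $k$, the right side of (9) is at most $k^2$ on $\mathcal G$. By (8),
$$\mathsf P(\mathcal E\cap\mathcal G)\le4qk^2/d .$$

We next bound the probability that $\|b\|^2\le\beta$ and $\mathcal G$ fails. Write
$$V=bz^\top+\widetilde G(I-zz^\top),$$
where $\widetilde G$ has rows $u_j^\top G$. No column of layer $s$ has been read, and the $u_j$ are orthonormal. So these are the first $t$ rows of a $T\times m$ matrix with independent $N(0,1/n)$ entries, independent of $z$.

By Lemma 6(i), except with probability $Ce^{-cm}$,
$$VV^\top\succeq\widetilde G(I-zz^\top)\widetilde G^\top\succeq\frac{m}{2n}I,\qquad \|\widetilde G(I-zz^\top)e_1\|^2\le\beta .$$
If also $\|b\|^2\le\beta$, then $\|v\|^2\le4\beta$. It follows that $\|\mu\|^2\le2n\beta/m=1/80$ and $h\le8n\beta/m=1/20$.

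Finally, $\mu[1]$ is a conditional expectation of $z[1]$. Jensen's inequality and Lemma 6(iv) give $\mathbb E\exp(0.45\,m\,\mu[1]^2)\le4$. Hence
$$\mathsf P(m\,\mu[1]^2>3\log k)\le4k^{-1.35}.$$
Combining these estimates,
$$\mathsf P\big(\mathcal E,\ \|b\|^2\le\beta\big)\le4qk^2/d+4k^{-1.35}+Ce^{-cm}. \tag{10}$$

**Step 3: conclusion.** Suppose that (7) holds and a hit occurs. Then the event in (10) occurs for the slot of the first hit. There are at most $k$ slots, so the probability of a hit is at most
$$4qk^3/d+4k^{-0.35}+Cke^{-c\sqrt k}.$$
This is below $1/10$ for $d\ge qk^4$ and large $k$. ∎

### A.4 Proof of Proposition 4

Let $G$ be the first $k$ columns of $A$, and give the method all other columns. Regard $\theta^*$ as a vector in $\mathbb R^k$. After each answer $v=G^\top u$, also give the method $Gv$.

Let $\mathcal U$ be the span of the queries $u$ made so far. Let $\mathcal V\subseteq\mathbb R^k$ be the span of the queries $x$ and the answers $v$. Then $G$ is known on $\mathcal V$, we have $G^\top\mathcal U\subseteq\mathcal V$, and $\dim\mathcal V\le2k/5$. We track $\operatorname{dist}(\theta^*,\mathcal V)$, which is initially $1$.

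*A product $Gx$.* For any orthogonal matrix $O$ fixing $\mathcal V$ pointwise, the map $(G,\theta^*)\mapsto(GO^\top,O\theta^*)$ preserves the law and the transcript. Given the transcript, the component of $\theta^*$ in $\mathcal V^\perp$ therefore has a uniform direction. Adding $x$ to $\mathcal V$ preserves at least half the distance, except with probability $Ce^{-ck}$. The same applies when the final output is added to $\mathcal V$.

*A product $G^\top u$.* We may take $u$ to be a unit vector orthogonal to $\mathcal U$. Given $\theta^*$ and the transcript, the block of $G$ from $(\mathcal V+\mathbb R\theta^*)^\perp$ to $\mathcal U^\perp$ still has independent $N(0,1/n)$ entries.

Except with probability $Ce^{-ck}$, the answer $v$ therefore has a component of norm at least $\frac12\sqrt{k/n}$ orthogonal to $\mathcal V+\mathbb R\theta^*$, while $\|v\|\le\|G\|\le3$. The projections of $v$ and $\theta^*$ onto $\mathcal V^\perp$ then make an angle whose sine is at least $\frac16\sqrt{k/n}$. Adding $v$ to $\mathcal V$ multiplies the distance by this sine.

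Multiplying these factors gives error at least $\frac12(k/(144n))^{T/2}$. The total failure probability is at most $Cke^{-ck}\le1/10$. ∎

## B Technical Lemmas

**Lemma 6 (Standard facts).**

*(i) Let $p\le N$. With probability at least $1-2e^{-s^2/2}$, all singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+s$ of $\sqrt N$.*

*(ii) Let $(g_i,g_i')$, for $i\le N\le n$, be independent centered jointly Gaussian pairs with variances at most one. For $0\le s\le1$,*
$$\Pr\Big(\Big|\sum_i(g_ig_i'-\mathbb Eg_ig_i')\Big|>ns\Big)\le2e^{-cns^2}.$$

*(iii) There is a set $\mathcal N$ of at most $9^p$ unit vectors in $\mathbb R^p$ such that $\|M\|\le2\max_{a,b\in\mathcal N}|a^\top Mb|$ for every $p\times p$ matrix $M$.*

*(iv) Let $z$ be uniform on the unit sphere of $\mathbb R^m$. Then $\mathbb Ee^{a\,m\,z[1]^2}\le(1-2a)^{-1/2}$ for $0\le a<\frac12$. If $V\in\mathbb R^{t\times m}$ has rank $t\le m-3$, then $Vz$ has density*
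$$\phi_m(b\mid V)=\frac{\Gamma(m/2)}{\pi^{t/2}\,\Gamma((m-t)/2)}\cdot\frac{\big(1-b^\top(VV^\top)^{-1}b\big)_+^{(m-t-2)/2}}{\sqrt{\det(VV^\top)}} .$$

*Proof.* Part (i) is from Davidson and Szarek (2001). Parts (ii) and (iii) are Bernstein's inequality and the usual net bound (Vershynin, 2018, Sections 2.8 and 4.4).

For (iv), write a standard Gaussian vector as $g=\|g\|z$. Then $m\,z[1]^2=\mathbb E[g[1]^2\mid z]$, and Jensen's inequality gives the moment bound. The density is the classical marginal density of $t$ coordinates of $z$, transformed by $(VV^\top)^{1/2}$. ∎
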